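# Mining Fourier Deviants: An Approximation Scheme for Every Budget of Order √N

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagadish, Koudas and Muthukrishnan call points of a time series *deviants* if storing them separately improves a compressed representation of the series. Their representation is a histogram. For periodic data one would keep a few Fourier coefficients instead, and finding deviants becomes the problem of best $B$-term approximation by spikes and sinusoids. For a series of length $N$, the published worst-case guarantees stop at a small fixed multiple of $\sqrt N$, where the uncertainty principle ceases to separate spikes from sinusoids.

We show that efficient approximation continues past this point. Fix any $C$ and $\varepsilon>0$. Given any series and any budget $B\le C\sqrt N$, our algorithm returns at most $B$ terms whose squared error is within a factor $1+\varepsilon$ of the optimum. It is deterministic and uses polynomially many exact arithmetic operations. We assume nothing about noise, coefficient sizes or conditioning. The degree of the polynomial depends on $C$ and $\varepsilon$ and is very large.

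The same algorithm handles any dictionary of size $n$ and coherence $\mu$, with $B\le C/\mu$, in $n^{O(\log n)}$ operations. Under the Exponential Time Hypothesis, this cannot be improved to $n^{o(\log n)}$, even for $C=2$.

## 1 Introduction

Whether a data point is surprising depends on what the rest of the data leads us to expect. Jagadish, Koudas and Muthukrishnan [JKM99] made this precise through representation length. A fixed amount of storage is divided between a summary of the series and a list of exceptional points. The points on the best such list are the deviants. The principle applies to any kind of summary, and they developed it for histograms.

Consider a series with daily and weekly cycles. A histogram spends buckets on every cycle, while a few sinusoids may describe the whole series. We would therefore like to find deviants relative to a Fourier summary. But each sinusoid touches every point, so the best frequencies depend on which points are removed, and the best points to remove depend on the frequencies. Dynamic programming along the time axis no longer applies.

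When the budget $B$ is well below $\sqrt N$, this dependence is weak and greedy methods work. Once $B$ is a few times $\sqrt N$, a set of spikes can equal a sum of sinusoids exactly. The best representation need not be unique, and its coefficients can be much larger than the data. The question is whether it can still be approximated efficiently.

We prove three results. Here $C$ and $\varepsilon>0$ are arbitrary constants, on which the exponents depend, and cost is counted in exact arithmetic operations.

- For the Fourier and cosine transforms and $B\le C\sqrt N$, the optimal squared error can be approximated within $1+\varepsilon$, without exceeding the budget, in $N^{O(1)}$ operations. The same holds for $\kappa$ deviants and $b$ frequencies whenever $\kappa b\le CN$.
- For any dictionary of size $n$ and coherence $\mu$, and $B\le C/\mu$, the same guarantee takes $n^{O(\log n)}$ operations.
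- Under the Exponential Time Hypothesis, no finite approximation ratio is possible for general dictionaries in time $n^{o(\log n)}$, even when $B\le 2/\mu$. So the first result does not follow from coherence alone.

Section 4 reduces the problem to listing, approximately, the ways in which a sparse vector can interfere with the rest of the dictionary. Section 5 constructs such lists. For the Fourier transform they have polynomial size, by Freiman's theorem. Section 6 proves the lower bound. We start with earlier work in Section 2 and the problem definitions in Section 3.

## 2 Background

A *dictionary* is a matrix $\Phi$ whose columns $\phi_i\in\mathbb C^N$, the *atoms*, are unit vectors. Its *size* $n\ge2$ is an upper bound on both $N$ and the number of atoms. Its *coherence* is $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$, where $\langle p,q\rangle=p^*q$. Unmarked norms are Euclidean or operator norms. We write $c_J$ for the vector $c$ with the entries outside $J$ set to zero, and $\mathbf 1_t$ for a coordinate vector, or *spike*.

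**Problem 1 (Best $B$-Term Representation)** *Given $\Phi$, $x\in\mathbb C^N$ and $B$, find $c$ with at most $B$ nonzero entries that minimizes $\|x-\Phi c\|^2$.*

This problem is NP-hard in general [Nat95]. Gilbert, Muthukrishnan and Strauss [GMS03] gave an approximation algorithm for $B$ at most a small constant times $1/\mu$. Its ratio approaches one when $B$ is smaller still. Tropp [Tro04] analyzed orthogonal matching pursuit for $B\le1/(3\mu)$. Livshitz [Liv12] obtained a constant ratio using $2B$ terms for $B\le1/(20\mu)$.

For spikes and sinusoids, $\mu=1/\sqrt N$. The uncertainty principle [DS89] says that a nonzero series with $p$ nonzero values and $q$ nonzero Fourier coefficients has $pq\ge N$. If $x$ has an *exact* representation with fewer than $(\sqrt2-\frac12)\sqrt N$ terms, then $\ell_1$ minimization finds it [DH01, EB02]. Dragotti and Lu [DL14] find all exact representations with $\kappa$ spikes and $b$ sinusoids when $\kappa b<N/2$. Much larger supports are well behaved if they are random [Tro08]. We know of no published approximation guarantee for arbitrary series when $B$ is an arbitrary constant times $\sqrt N$.

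We count exact real arithmetic operations, comparisons and square roots at unit cost. The entries of $\Phi$ are taken as given.

## 3 Fourier Deviants: Motivation and Definitions

Let $U$ be a unitary $N\times N$ matrix. Our main examples, with $0\le t,\xi<N$, are:

- the Fourier transform, $U_{t\xi}=N^{-1/2}\exp(2\pi\mathrm i\,t\xi/N)$;
- the cosine transform, $U_{t\xi}=s_\xi\cos(2\pi(2t+1)\xi/4N)$, where $s_0=\sqrt{1/N}$ and $s_\xi=\sqrt{2/N}$ otherwise.

We represent $x$ by $a+U\beta$. The support of $a$ is the set of deviants, and each nonzero entry of $a$ or $\beta$ costs one unit of storage. The best values for $a$ cancel the error at the deviants. What remains is the squared error on the other points, as in [JKM99].

**Problem 2 (Optimal Deviant Set)** *Given $x$, $U$ and $B$, minimize $\|x-a-U\beta\|^2$ over $a,\beta$ with at most $B$ nonzero entries in total.*

**Problem 3 (Optimal $\kappa$ Deviants)** *Given $x$, $U$, $\kappa$ and $b$, minimize the same error over $a$ with at most $\kappa$ and $\beta$ with at most $b$ nonzero entries.*

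In both problems the input may also mark some points as trusted, meaning that they cannot be deviants. The dictionary $\Phi$ consists of the permitted spikes and the columns of $U$.

An example shows the difficulty. Let $N=m^2$, let $P$ be the set of multiples of $m$, and let $f_\xi$ be the columns of the Fourier transform. Then
$$\sum_{t\in P}\mathbf 1_t=\sum_{\xi\in P}f_\xi .$$
So this series consists either of $m$ deviants or of none. Moving all spikes but one to the right expresses a unit vector through $2m-1$ atoms, with a coefficient vector of norm $\sqrt{2m-1}$. Each of these atoms has correlation at most $1/m$ with the vector represented. An algorithm that competes with the true optimum must allow for such cancellation, with no prior bound on its extent.

## 4 Algorithms

We treat Problems 1 and 3 together. In Problem 1 there is one *type* of atom, with budget $B$. In Problem 3 there are two types, with budgets $\kappa$ and $b$. We assume that the budgets are positive, since otherwise keeping the largest coefficients is optimal. A vector is *feasible* if it respects the budgets.

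Fix a constant $K\ge1$ with $K\ge2\mu B$ in Problem 1, or $K\ge2\mu\sqrt{\kappa b}$ in Problem 3. Give atom $i$ the *weight*
$$\omega_i=\frac{K}{2\cdot(\text{budget of its type})}.$$
Then $|\langle\phi_i,\phi_j\rangle|\le\sqrt{\omega_i\omega_j}$ for $i\ne j$, and every feasible support has total weight at most $K$.

Let $c^\star$ be an optimal solution, $S^\star$ its support, and $\sigma=\|x-\Phi c^\star\|$. Constants and $O(\cdot)$ may depend on $K$ and $\varepsilon$, but not otherwise on the input.

The algorithm first confines $c^\star$, up to error $O(\sigma)$, to an affine space of constant dimension (Sections 4.2 and 4.3). It then picks a suitable point of that space (Section 4.4) and rounds it to a feasible vector (Section 4.5).

### 4.1 Systems and Covers

We will modify the dictionary along the way, so we need a slightly more general object.

**Definition 1** *A* system *is a matrix $\Psi$ with columns $\psi_i$ and weights $\omega_i>0$ such that $E=\Psi^*\Psi-I$ satisfies $|E_{ij}|\le\sqrt{\omega_i\omega_j}$ for all $i,j$. A set $S$ of atoms is* $\gamma$-stable *if $\|\Psi d\|^2\ge\gamma\|d\|^2$ for all $d$ supported on $S$.*

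Write $\omega(S)$ for the total weight of $S$. For $d$ supported on $S$, the Cauchy–Schwarz inequality gives
$$|(Ed)_i|\le\sqrt{\omega_i\,\omega(S)}\,\|d\|,\qquad \|E_{JS}\|_F\le\sqrt{\omega(J)\omega(S)},\qquad \|\Psi_S\|^2\le1+\omega(S).\tag{1}$$
Here $E_{JS}$ and $\Psi_S$ are submatrices, and $\|\cdot\|_F$ is the Frobenius norm. Put $\|v\|_{(L)}=\max\{\|v_J\|:\omega(J)\le L\}$.

**Definition 2** *An $(L,\eta)$-*cover *is a list of vectors with the following property: for every $d$ with $\|d\|\le1$ and $\omega(\operatorname{supp}d)\le L$, some $v$ in the list has $\|Ed-v\|_{(L)}\le\eta$.*

Fix a parameter $M\ge n$. A system is *tame* if its weights are $O(1)$ and, for all constants $L,\eta>0$, an $(L,\eta)$-cover can be listed in $M^{O(1)}$ operations. For the rest of Section 4 we assume that $\Phi$ is tame.

To *guess* means to branch over $M^{O(1)}$ alternatives. Our algorithm makes $O(1)$ guesses, does polynomial work between them, and returns the best feasible vector found on any branch. A branch that exceeds these bounds or meets an undefined operation is dropped. It therefore suffices to analyze one good branch.

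**Lemma 1** *Each of the following operations turns a tame system into a tame system. Sets of weight $O(1)$ keep weight $O(1)$.*

*(a) Given $v$ with $\|v\|_{(L)}=O(1)$ for every constant $L$, append the coordinate $\bar v_i$ to each $\psi_i$, and add $|v_i|^2$ to $\omega_i$.*

*(b) Given a unit vector $h$, add it as an atom of weight 1, and add $|\langle\psi_i,h\rangle|^2$ to each old weight $\omega_i$.*

**Proof.** In (a), $E$ grows by $vv^*$, and the bound in Definition 1 persists by Cauchy–Schwarz. In (b), $E$ gains the column $p=\Psi^*h$ and the row $p^*$, and the bound is immediate. By (1), $\|p\|_{(L)}\le\sqrt{1+L}$. The claims about weights follow.

Since weights only increase, an old cover still serves for the old part of $E$. The new part of $Ed$ is a combination of the known vectors $v$, $p$ and $\mathbf 1_h$, with scalars of modulus $O(1)$. Rounding these scalars to a grid of constant size extends the cover. ∎

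### 4.2 Pursuit of a Stable Set

Write $\operatorname{dist}(w,A)$ for the distance from $w$ to the span of the atoms in $A$. Let $S$ be an unknown $\gamma$-stable set in a tame system. Suppose that $\omega(S)$ and all single weights are at most $L$, where $L\ge1$ and $0<\gamma\le1$ are known constants. Given $w$, we want a set $A$ whose fit to $w$ cannot be improved much by adding $S$.

Orthogonal matching pursuit is known to behave well when the remaining coefficients decay quickly [DW10]. When they do not, we show that one guess reveals a constant amount of the weight of $S$. This can happen only a constant number of times.

Set
$$\delta=\frac{\gamma^2}{48L},\qquad D=\sqrt{2/\gamma},\qquad \Lambda=\sqrt{2L/\delta},\qquad \theta=\frac1{16L},\qquad g=\frac1{256L\Lambda^2}.$$
Note that $\Lambda\ge2D\sqrt{2L}$. Let $\alpha,\eta>0$ be sufficiently small in terms of these constants.

Start with $A=\emptyset$. In each step, let $r$ be the residual of $w$ after orthogonal projection onto the span of $A$. Put $\rho=\|r\|$ and $y=\Psi^*r$.

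- *Greedy step.* If some $i\notin A$ has $|y_i|\ge\Lambda\sqrt{\omega_i}\,\rho$, add to $A$ an atom $i\notin A$ that maximizes $|y_i|/\sqrt{\omega_i}$.
- *Guessing step.* Otherwise, guess $v$ from a $(2L,\eta)$-cover, and add to $A$ the set $J=\{i\notin A:|y_i-D\rho v_i|\ge\theta\sqrt{\omega_i}\,\rho\}$.

The number of steps after which to stop is also guessed.

**Lemma 2** *With $O(1)$ guesses, this procedure finds a set $A$ such that $S\cup A$ is $\gamma/2$-stable, $\omega(S\cup A)\le2L$, and*
$$\operatorname{dist}(w,S\cup A)\ge\alpha\operatorname{dist}(w,A).\tag{2}$$

**Proof.** Call the atoms outside $S$ *false*. Call a set $S^+\supseteq S$ *admissible* if its false atoms weigh at most $3\delta$. Such a set has weight at most $2L$. By (1), its Gram matrix differs from $\Psi_S^*\Psi_S\oplus I$ by at most $\sqrt{3L\delta}+3\delta\le\gamma/2$ in norm. So it is $\gamma/2$-stable.

We stop at the first $A$ that satisfies (2), and call earlier states *unfinished*. An unfinished state has $\rho>0$ and $S\not\subseteq A$.

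*Estimates for an unfinished state.* Let $S^+\supseteq S\cup A$ be any admissible set. Write $w=\Psi c+e$, with $c$ supported on $S^+$ and $e$ orthogonal to the atoms of $S^+$. Then $\|e\|<\alpha\rho$. Also $r=\Psi d+e$, where $d$ is supported on $S^+$ and agrees with $c$ outside $A$. Stability gives $\|d\|\le D\rho$. We have
$$y=d+Ed+\Psi^*e.\tag{3}$$
The last term vanishes on $S^+$, so (1) gives
$$|y_i-c_i|\le\tfrac12\Lambda\sqrt{\omega_i}\,\rho\qquad\text{for } i\in S^+\setminus A.\tag{4}$$
Let $R=S\setminus A$ and $F=S^+\setminus(S\cup A)$. By stability, $\|c_F\|\le D\operatorname{dist}(w,S\cup A)$. By (1),
$$\rho\le\|w-\Psi c_A\|\le\|e\|+\sqrt{3L}\,(\|c_F\|+\|c_R\|).$$
For small $\alpha$, these inequalities yield
$$\|c_F\|\le D\alpha\rho,\qquad \|c_R\|\ge\frac{\rho}{4\sqrt L}.\tag{5}$$

*Guessing steps.* Suppose that $S\cup A$ is admissible, and take it as $S^+$. Choose $v$ with $\|Ed-D\rho v\|_{(2L)}\le D\eta\rho$. By (3), the vector $\nu=y-D\rho v-d$ satisfies
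$$\|\nu\|_{(2L)}\le\eta'\rho,\qquad\text{where }\eta'=D\eta+\alpha\sqrt{3L}.$$
We may assume that $\eta'\le1/(16\sqrt L)$ and $(\eta'/\theta)^2\le\delta g/L$.

By the definition of $J$,
$$\|c_{R\setminus J}\|\le\theta\sqrt L\,\rho+\eta'\rho\le\rho/(8\sqrt L).$$
So $\|c_{R\cap J}\|\ge\rho/(8\sqrt L)$ by (5). No greedy step was available, so (4) gives $|c_i|\le2\Lambda\sqrt{\omega_i}\,\rho$ on $R$. Hence $\omega(R\cap J)\ge g$.

A false atom $i\in J$ has $d_i=0$, and so $|\nu_i|^2\ge\theta^2\omega_i\rho^2$. Thus any set of such atoms of weight at most $2L$ in fact has weight at most $\delta g/L$. Their total weight cannot exceed $2L$, since some subset would then have weight in $(L,2L]$. So the step adds false weight at most $\delta g/L$.

Consequently, while $S\cup A$ stays admissible, there are at most $L/g$ guessing steps. Together they add false weight at most $\delta$.

*Greedy steps.* Since $|y_i|^2\le(1+L)\rho^2$, a greedily chosen atom has weight at most $2L/\Lambda^2=\delta$. Suppose that the false weight added by greedy steps reaches $\delta$. Let $S^+$ be the set $S\cup A$ just after this first happens. It is admissible. We use this one set $S^+$, and its coefficient vector $c$, for all preceding states. Put $a_i=|c_i|^2/\omega_i$.

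Consider a preceding state in which atom $i$ is chosen greedily, and let $Y=|y_i|/\sqrt{\omega_i}\ge\Lambda\rho$. By (4), $\sqrt{a_i}\ge Y/2$, and $\sqrt{a_j}\le3Y/2$ for all $j\in R$. So $a_i>0$ and $a_j\le9a_i$. By (5), $\|c_F\|^2\le16LD^2\alpha^2\|c_R\|^2$.

For $l\in\mathbb Z$, let $F_l$ be the set of false, greedily chosen atoms of $S^+$ with $2^l\le a_i<2^{l+1}$. If $F_l$ is nonempty, apply these facts to the state in which its first member is chosen. There $F_l\subseteq F$, and therefore
$$2^l\,\omega(F_l)\le16LD^2\alpha^2\sum_{j\in S:\ a_j<18\cdot2^l}\omega_ja_j .$$
Divide by $2^l$ and sum over $l$. For each $j$, the terms $a_j2^{-l}$ that occur sum to at most 36. Hence
$$\sum_l\omega(F_l)\le576L^2D^2\alpha^2<\delta$$
for small $\alpha$, a contradiction.

So $S\cup A$ remains admissible. Every step adds an atom, so a state satisfying (2) is reached. ∎

### 4.3 Removing the Stability Assumption

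The optimal support need not be stable. However, it has only a constant number of unstable directions. We add one coordinate to measure each of them. The values of these measurements at $c^\star$ are unknown and can be arbitrarily large. We therefore pursue the new coordinate vectors one at a time, and turn what is left of each into a new atom.

**Lemma 3** *With $O(1)$ guesses we can compute a set $A$ of atoms of $\Phi$ with $\omega(A)=O(1)$, and an affine map $z\mapsto c(z)$ from $\mathbb C^k$ to vectors supported on $A$, where $k\le4K^2$, such that $\|c(z^\star)-c^\star\|=O(\sigma)$ for some $z^\star$.*

**Proof.** By (1), $\|E_{S^\star S^\star}\|_F\le K$. So the Gram matrix of $S^\star$ has $k\le4K^2$ eigenvalues $\lambda_j$ below $1/2$. Let $u_1,\dots,u_k$ be orthonormal eigenvectors for them. Guess $k$, and guess vectors $v_j$ with $\|Eu_j-v_j\|_{(K)}\le1/(8K)$.

Then $\|v_j\|_{(K)}\le K+1$. Any set of weight $O(1)$ splits into $O(1)$ sets of weight at most $K$, so Lemma 1(a) applies to each $v_j$. We obtain a tame system with
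$$\Psi d=(\Phi d,\,V^*d),\qquad V=(v_1,\dots,v_k).$$

For $d$ supported on $S^\star$, we have $\langle Eu_j,d\rangle=(\lambda_j-1)\langle u_j,d\rangle$. Expanding $d$ in eigenvectors shows that the vector
$$(\Phi d,\ \langle Eu_1,d\rangle,\dots,\langle Eu_k,d\rangle)$$
has norm at least $\|d\|/2$. It differs from $\Psi d$ by at most $\sqrt k\,\|d\|/(8K)\le\|d\|/4$. So $S_0=S^\star$ is $1/16$-stable in $\Psi$.

Let $w_1,\dots,w_k$ be the new coordinate vectors, and let $w_{k+1}=(x,0)$. For $j=1,\dots,k+1$, do the following.

1. Apply Lemma 2 to the current system, with $S=S_{j-1}$ and $w=w_j$. Call the result $A_j$, and put $S_j=S_{j-1}\cup A_j$.
2. If $j\le k$ and the residual $r_j$ of $w_j$ with respect to $A_j$ is nonzero, add the atom $h_j=r_j/\|r_j\|$ by Lemma 1(b), and put it in $S_j$ as well.

The sets $S_j$ are used only in the analysis. We check that the hypotheses of Lemma 2 persist, with new constants. Tameness and the weight bounds follow from Lemmas 1 and 2. By (2), $h_j$ has distance at least $\alpha$ from the span of $S_{j-1}\cup A_j$. So if $f=\Psi d+th_j$ with $d$ supported on that set, then
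$$|t|\le\|f\|/\alpha,\qquad \|\Psi d\|\le(1+1/\alpha)\|f\|.$$
Thus $S_j$ is $\Omega(1)$-stable.

Let $A^+$ consist of all the sets $A_j$ and all the new atoms. Its span contains $w_1,\dots,w_k$, and $S_{k+1}=S^\star\cup A^+$. Now
$$w_{k+1}-\Psi c^\star=(x-\Phi c^\star,\,0)-(0,\,V^*c^\star),\tag{6}$$
and the last term lies in the span of $A^+$. So $\operatorname{dist}(w_{k+1},S_{k+1})\le\sigma$. The last application of (2) then gives $\operatorname{dist}(w_{k+1},A^+)=O(\sigma)$. By (6) again, $\operatorname{dist}(\Psi c^\star,A^+)=O(\sigma)$.

Let $A$ be the set of original atoms in $A^+$. Stability of $S_{k+1}$ gives $\|c^\star-c^\star_A\|=O(\sigma)$, and hence $\|x-\Phi c^\star_A\|=O(\sigma)$. Since $A$ is stable in $\Psi$, the pseudoinverse $\Psi_A^\dagger$ has norm $O(1)$. Define
$$c(z)=\Psi_A^\dagger(x,z),\qquad z^\star=V^*c_A^\star .$$
Then $c(z^\star)-c^\star_A=\Psi_A^\dagger(x-\Phi c_A^\star,\,0)$, which has norm $O(\sigma)$. ∎

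From now on we use only the original dictionary and weights.

### 4.4 Fixing the Free Parameters

We cannot search for $z^\star$ on a grid, because we have no bound on it. But only two things matter about $z$: the residual $x-\Phi c(z)$, and the entries of $c(z)$ outside $S^\star$. Both are small at $z^\star$, so we search over their values instead. We choose which values to search by the maximum-determinant argument used for barycentric spanners [AK04].

**Lemma 4** *With $O(1)$ further guesses, we either find a feasible vector of error zero, or compute a vector $\tilde c$ supported on $A$ and a positive number $\rho=O(\sigma)$ with the following property. Some $c^\circ$ supported on $S^\star$ satisfies*
$$\|x-\Phi c^\circ\|^2\le(1+\varepsilon/2)\sigma^2,\qquad\|\tilde c-c^\circ\|\le\rho,\qquad\|x-\Phi\tilde c\|\le\rho .$$

**Proof.** Consider the following affine functions of $z$: the $N$ entries of $x-\Phi c(z)$, and the entries $c(z)_i$ for $i\in A\setminus S^\star$. Each has modulus $O(\sigma)$ at $z^\star$.

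Among their linear parts, choose a basis of their span whose determinant has maximum modulus. By Cramer's rule, every linear part is a combination of the chosen ones with coefficients of modulus at most 1. Guess the chosen functions $f_1,\dots,f_{k'}$, where $k'\le k$.

For any targets $t_1,\dots,t_{k'}$ we can solve the equations $f_p(z)=t_p$. Suppose that $|t_p-f_p(z^\star)|\le\tau$ for all $p$. Then every function in the family changes by at most $k\tau$ between $z^\star$ and $z$. So $\Delta=c(z)-c(z^\star)$ satisfies
$$\|\Phi\Delta\|\le k\sqrt n\,\tau,\qquad\|\Delta_{A\setminus S^\star}\|\le k\sqrt n\,\tau .$$
With $c^\circ=c^\star+\Delta_{S^\star}$, we obtain from (1) and Lemma 3 that
$$\|x-\Phi c^\circ\|\le\sigma+O(\sqrt n\,\tau),\qquad\|c(z)-c^\circ\|=O(\sigma+\sqrt n\,\tau).\tag{7}$$

We use this twice. First take all targets to be zero, so that $\tau=O(\sigma)$. Compute the feasible vector nearest to $c(z)$ by keeping the largest entries of each type. It lies within $2\|c(z)-c^\circ\|$ of $c^\circ$. So the norm $s$ of its residual satisfies $\sigma\le s=O(\sqrt n\,\sigma)$. If $s=0$ we are done. Otherwise, guess $\hat\sigma\in[\sigma,2\sigma)$ from among $O(\log n)$ numbers of the form $2^{-j}s$.

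Next let $\tau$ be a small constant times $\hat\sigma/\sqrt n$. Guess each target from a grid of spacing $\tau$ in a disc of radius $O(\hat\sigma)$. There are $n^{O(1)}$ choices. By (7), the lemma holds with $\tilde c=c(z)$ and $\rho$ a large constant times $\hat\sigma$. ∎

### 4.5 Meeting the Budget

Keeping the largest entries of $\tilde c$ already gives a constant ratio. To reach $1+\varepsilon$, we replace $c^\circ$ by a computed vector one block of coordinates at a time. Goldreich, Goldwasser and Ron [GGR98] used such a hybrid argument for dense cuts.

**Lemma 5** *Given $\tilde c$ and $\rho$ from Lemma 4, $O(1)$ guesses suffice to find a feasible $c$ with $\|x-\Phi c\|^2\le\|x-\Phi c^\circ\|^2+\varepsilon\sigma^2/2$.*

**Proof.** Let $L$ be a constant with $L\ge\omega(A)+2K$. Put $r=x-\Phi\tilde c$ and $y=\Phi^*r$. Then
$$\|x-\Phi(\tilde c+d)\|^2=\|r\|^2-2\operatorname{Re}\langle y,d\rangle+\|d\|^2+\langle d,Ed\rangle.\tag{8}$$

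*The blocks.* Partition the atoms into blocks $I_1,\dots,I_m$. In Problem 3 the blocks are the two types. In Problem 1, $m$ is a large constant, and we guess a partition into intervals that each contain at most $\lceil|A\cup S^\star|/m\rceil$ atoms of $A\cup S^\star$. In both cases, guess the quotas $q_j=|S^\star\cap I_j|$.

We compute $c$ block by block, with at most $q_j$ nonzero entries in $I_j$. This makes $c$ feasible. Let $d^j$ and $\hat d^j$ be the restrictions of $c-\tilde c$ and $c^\circ-\tilde c$ to $I_j$. Put
$$p^j=\sum_{i<j}d^i+\sum_{i>j}\hat d^i,\qquad J_j=I_j\cap(A\cup S^\star\cup\operatorname{supp}c).$$
The sets $J_j$ are disjoint and have total weight at most $L$.

In step $j$, guess $v^j$ with $\|Ep^j-v^j\|_{(L)}\le\eta\rho$, where $\eta\le m^{-1/2}$ is a small constant. Define $c$ on $I_j$ by keeping the $q_j$ largest entries of $\tilde c+y-v^j$ there. Then $d^j$ minimizes
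$$G_j(d)=\|d\|^2-2\operatorname{Re}\langle y-v^j,d\rangle$$
over all choices for this block that respect the quota. In particular, $G_j(d^j)\le G_j(\hat d^j)$.

*The guesses are available.* We show by induction that $\|p^j\|\le C_1\rho$, where $C_1$ depends only on $L$. Then $v^j$ can be taken from an $(L,\eta/C_1)$-cover scaled by $C_1\rho$.

Completing the square in $G_j(d^j)\le G_j(\hat d^j)$ and using (1) gives
$$\|d^j\|\le\|\hat d^j\|+2\|(y-v^j)_{J_j}\|\le\|\hat d^j\|+2\|y_{J_j}\|+2\eta\rho+2\sqrt{L\,\omega(J_j)}\,\|p^j\|.$$
Let $T_j=\rho^2+\sum_{i\le j}\|d^i\|^2$. Then $\|p^j\|^2\le T_{j-1}$, and so
$$T_j\le\bigl(1+13L\,\omega(J_j)\bigr)T_{j-1}+13\bigl(\|\hat d^j\|^2+\|y_{J_j}\|^2+\eta^2\rho^2\bigr).$$
Over all steps, the last three terms sum to at most $\rho^2$, $(1+L)\rho^2$ and $\rho^2$ respectively. Hence $T_j\le C_1^2\rho^2$, with $C_1^2=(40+13L)\exp(13L^2)$.

*The error.* For $d$ supported on $I_j$, the value of (8) at $p^j+d$ is a constant plus
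$$G_j(d)+2\operatorname{Re}\langle Ep^j-v^j,d\rangle+\langle d,Ed\rangle .$$
Let $\zeta=\max_j\|E_{J_jJ_j}\|$. Replacing $\hat d^j$ by $d^j$ raises the squared error by at most
$$4C_1\eta\rho^2+\zeta\bigl(\|d^j\|^2+\|\hat d^j\|^2\bigr).$$
The total increase is therefore at most $(4mC_1\eta+\zeta C_1^2)\rho^2$.

In Problem 3, $\zeta=0$, since each type is orthonormal. In Problem 1, $\zeta\le\max_j\omega(J_j)\le2L/m+K/B$. This is as small as we need for a large constant $m$, unless $B$ is below a constant. In that case we solve the problem exactly by trying all supports. Finally, we choose $\eta$ small in terms of $m$. Since $\rho=O(\sigma)$, the total increase is at most $\varepsilon\sigma^2/2$. ∎

Lemmas 3, 4 and 5 together prove the following.

**Theorem 1** *Fix $K$ and $\varepsilon>0$. If $\Phi$ is tame with parameter $M$, then a feasible solution of Problem 1 or Problem 3 with squared error at most $(1+\varepsilon)\sigma^2$ can be found in $M^{O(1)}$ operations.*

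## 5 Constructing Covers

### 5.1 Arbitrary Dictionaries

We use Maurey's sampling argument [Pis81]. Let $\|d\|\le1$ and $\omega(\operatorname{supp}d)\le L$. Then
$$\sum_j\sqrt{\omega_j}\,(|\operatorname{Re}d_j|+|\operatorname{Im}d_j|)\le\sqrt{2L}.$$
So $d$ is a convex combination of $0$ and the vectors $\iota\sqrt{2L/\omega_j}\,\mathbf 1_j$, where $\iota\in\{\pm1,\pm\mathrm i\}$.

Let $d'$ be the average of $s$ independent samples from this combination. It takes at most $(4n+1)^s$ values, which can be listed without knowing $d$. For each sample $X$ we have $|(EX)_i|\le\sqrt{2L\omega_i}$. Hence, for any fixed set $J$,
$$\mathbb E\,\|(Ed-Ed')_J\|^2\le2L\,\omega(J)/s.\tag{9}$$

For a suitable $s=O(\log n)$, Hoeffding's inequality and a union bound give an outcome with $|(Ed-Ed')_i|\le\eta\sqrt{\omega_i/L}$ for every $i$. So the vectors $Ed'$ form an $(L,\eta)$-cover, and $\Phi$ is tame with $M=n^{\log_2n}$. Theorem 1 now gives:

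**Theorem 2** *Fix $C$ and $\varepsilon>0$. For any dictionary of size $n$ and coherence $\mu$, and any $B$ with $\mu B\le C$, Problem 1 can be approximated within $1+\varepsilon$ in $n^{O(\log n)}$ operations.*

### 5.2 The Fourier Transform

The logarithm in the exponent comes from the union bound. By (9), a constant number of samples would suffice if we knew where $Ed$ is large. We show that for the Fourier transform there are only polynomially many possibilities.

The *additive energy* $\mathcal E(R)$ of $R\subseteq\mathbb Z_N$ is the number of solutions of $t_1+t_2=t_3+t_4$ in $R$. It is at most $|R|^3$. A *coset progression of dimension $k$* is a set
$$H+\{t_0+l_1t_1+\dots+l_kt_k:\ 0\le l_i<L_i\},$$
where $H$ is a subgroup. In $\mathbb Z_N$ it is specified by $2k+2$ integers between $0$ and $N$. We use two published results.

- **Balog–Szemerédi–Gowers theorem** [TV06, Section 2.5]. For each $Q$ there is a $Q'$ such that every nonempty finite set $R$ in an abelian group with $\mathcal E(R)\ge|R|^3/Q$ has a subset $R'$ with $|R'|\ge|R|/Q'$ and $|R'+R'|\le Q'|R'|$.
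- **Freiman's theorem in abelian groups** [GR07, Theorem 1.1]. For each $Q'$ there is a $Q''$ such that every nonempty finite set $R'$ with $|R'+R'|\le Q'|R'|$ lies in a coset progression of dimension at most $Q''$ and size at most $Q''|R'|$.

The link between additive energy and uncertainty principles used in the next proof is familiar; see, for example, [DZ16].

**Lemma 6** *Fix $C'$ and $\eta>0$. Let $U$ be the Fourier transform, and let $p,q\ge1$ satisfy $pq\le C'N$. In $N^{O(1)}$ operations we can list subsets of $\mathbb Z_N$, each of size $O(p)$, with the following property. For every $\beta$ with $\|\beta\|\le1$ and at most $q$ nonzero entries, there is a listed set $P$ such that $\|(U\beta)_T\|\le\eta$ whenever $T\cap P=\emptyset$ and $|T|\le p$.*

**Proof.** Let $f=U\beta$, so that $|f_t|\le\sqrt{q/N}$ for all $t$. Start with
$$R=\{t:|f_t|>\eta/(2\sqrt p)\},$$
which has at most $4p/\eta^2$ elements. Suppose that $\|f_R\|>\eta/2$. By Hölder's inequality,
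$$(\eta/2)^2<\|f_R\|^2=\langle U^*f_R,\beta\rangle\le q^{1/4}\,\|U^*f_R\|_4 .$$
Expanding the fourth power gives
$$\|U^*f_R\|_4^4=\frac1N\sum_{\substack{t_1+t_2=t_3+t_4\\ t_1,\dots,t_4\in R}}f_{t_1}f_{t_2}\bar f_{t_3}\bar f_{t_4}\le\frac{q^2}{N^3}\,\mathcal E(R).$$
Therefore $\mathcal E(R)\ge(\eta/2)^8(N/q)^3=\Omega(p^3)$. It follows that $|R|=\Theta(p)$ and $\mathcal E(R)=\Omega(|R|^3)$.

By the two cited theorems, some coset progression of dimension $O(1)$ and size $O(p)$ contains $\Omega(p)$ points of $R$. Remove these points from $R$ and repeat. After $O(1)$ rounds, $\|f_R\|\le\eta/2$.

Let $P$ be the union of the progressions used. If $T$ avoids $P$ and $|T|\le p$, then
$$\|f_T\|\le\|f_R\|+\sqrt p\cdot\frac{\eta}{2\sqrt p}\le\eta.$$
So it suffices to list all unions of $O(1)$ coset progressions of dimension $O(1)$ and size $O(p)$. ∎

The lemma also holds for $U^*$, by conjugation. It holds for the cosine transform and its transpose as well. Indeed, a combination of $q$ cosines with coefficient norm at most 1 is a restriction of a Fourier series of length $4N$, with at most $2q$ terms and norm $O(1)$. For the transpose, the factor $s_0$ only shrinks one entry.

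**Theorem 3** *Fix $C$ and $\varepsilon>0$. For the Fourier or cosine transform, any series $x$, and $\kappa b\le CN$, Problem 3 can be approximated within $1+\varepsilon$ by a deterministic algorithm in $N^{O(1)}$ operations.*

**Proof.** Here $\mu\le\sqrt{2/N}$, so $K$ can be taken constant. By Theorem 1, it suffices to construct an $(L,\eta)$-cover in polynomial time for all constants $L$ and $\eta$. We may assume that all spikes are permitted, because a cover restricts to any subset of the atoms.

For $d=(a,\beta)$ we have $Ed=(U\beta,\,U^*a)$. A set of weight at most $L$ contains $O(\kappa)$ spikes and $O(b)$ columns of $U$. Apply Lemma 6 to both halves of $Ed$, with accuracy $\eta/4$. This gives a set $J$, from a list of polynomial size, such that
$$\|Ed-(Ed)_J\|_{(L)}\le\eta/2.$$

The set $J$ has $O(\kappa)$ spikes and $O(b)$ columns of $U$, so $\omega(J)=O(1)$. By (9), some average $d'$ of $s=O(1)$ samples has $\|(Ed-Ed')_J\|\le\eta/2$. The vectors $(Ed')_J$, over all choices of $J$ and $d'$, form the required cover. ∎

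### 5.3 Optimal Deviant Set

For Problem 2 we try every split $B=\kappa+b$ and keep the best result. Since $\kappa b\le B^2/4$, Theorem 3 gives our main result.

**Theorem 4** *Fix $C$ and $\varepsilon>0$. For the Fourier or cosine transform, any series $x$, and $B\le C\sqrt N$, Problem 2 can be approximated within $1+\varepsilon$ by a deterministic algorithm in $N^{O(1)}$ operations.*

## 6 A Lower Bound for Other Dictionaries

Lemma 6 uses the fact that $\mathbb Z_N$ has few subgroups. The Walsh transform $U_{t\xi}=N^{-1/2}(-1)^{t\cdot\xi}$, with $t,\xi\in\mathbb F_2^{2m}$ and $N=4^m$, has the same coherence. But its group has $N^{\Theta(\log N)}$ subgroups, and choosing among them can encode satisfiability.

The Exponential Time Hypothesis [IP01] implies that 3-SAT on $v$ variables cannot be decided in time $2^{o(v)}$. Our reduction applies in any standard machine model for which this hypothesis is assumed.

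**Theorem 5** *Under the Exponential Time Hypothesis, no algorithm running in time $N^{o(\log N)}$ achieves a finite approximation ratio for Problem 2 with the Walsh transform, trusted points, and $B=2\sqrt N-1$. Hence none running in time $n^{o(\log n)}$ does so for Problem 1 with $\mu B\le2$.*

**Proof.** Let $x=\mathbf 1_0$, and let $X$ be the set of permitted deviants, with $0\notin X$. We claim that the optimal error is zero if and only if $X\cup\{0\}$ contains a subspace of dimension $m$.

If $H$ is such a subspace, its indicator is the sum of the $\sqrt N$ columns of $U$ indexed by $H^\perp$. Subtracting the $\sqrt N-1$ spikes of $H\setminus\{0\}$ gives $x$.

Conversely, let $x=a+U\beta$ within the budget. Let $T$ be the support of $x-a$, and let $W$ be the support of $\beta$. Then $0\in T\subseteq X\cup\{0\}$ and $|T|+|W|\le2\sqrt N$. The submatrix $U_{TW}$ has operator norm 1 and squared Frobenius norm $|T||W|/N\le1$. So it has rank one, and $|T|=|W|=\sqrt N$. Its row 0 is constant, so all its rows are constant. Thus $T$ is orthogonal to $W+\xi_0$ for any $\xi_0\in W$. The vectors orthogonal to this set form a subspace of size at most $\sqrt N$, which must therefore equal $T$. This proves the claim.

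Now take a 3-CNF formula on $v$ variables. Let $s=\lceil\sqrt v\rceil$, and split the variables into $s$ groups of size $s$, padding if necessary. Put $m=3s$. Write points of $\mathbb F_2^{2m}$ as $(u,z)$, where $u\in\mathbb F_2^m$ and $z=(z_1,z_2,z_3)\in(\mathbb F_2^s)^3$. Name the standard basis vectors for $u$ as $e_{r,i}$, with $1\le r\le3$ and $1\le i\le s$. Put $(u,z)$ in $X$ if $u\ne0$ and both of the following hold.

1. If $u=e_{r,i}$, then the two parts of $z$ other than $z_r$ are zero.
2. If $u=e_{1,i}+e_{2,j}+e_{3,l}$, read $z_1,z_2,z_3$ as assignments to groups $i,j,l$. They must agree wherever these groups coincide, and they must satisfy every clause whose variables lie in these groups.

An $m$-dimensional subspace of $X\cup\{0\}$ projects injectively to $u$, so it is the graph of a linear map $\Gamma$. By condition 1, $\Gamma e_{r,i}$ holds an assignment to group $i$ in part $r$, and zeros elsewhere. By condition 2 with $i=j=l$, this assignment does not depend on $r$. By condition 2 in general, every clause is satisfied. Conversely, a satisfying assignment defines such a map $\Gamma$, and its graph lies in $X\cup\{0\}$.

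So the optimal error is zero exactly when the formula is satisfiable. An algorithm with a finite ratio decides whether the optimum is zero. The instance has $N=2^{6s}$ and is built in time $2^{O(s)}$, and $N^{o(\log N)}=2^{o(v)}$. ∎

## 7 Conclusion

We have made two contributions. First, deviants relative to a Fourier or cosine summary have a polynomial approximation scheme, in exact arithmetic, for every budget $B=O(\sqrt N)$. This holds even though such budgets allow optimal representations that are neither unique nor stable. Second, for general dictionaries with $B=O(1/\mu)$, the same guarantee costs $n^{O(\log n)}$ operations, and the logarithm is necessary under the Exponential Time Hypothesis.

These are complexity results. The exponents grow very quickly with $B/\sqrt N$, and the algorithm is not practical as it stands. It would be valuable to reduce them, perhaps by allowing slightly more than $B$ terms. Our lower bound uses trusted points, so it does not settle the Walsh transform when every point may be a deviant. Finally, Theorem 1 gives a polynomial scheme for any dictionary whose covers can be listed in polynomial time, and it is natural to ask which other transforms have this property.
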